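\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\atlr}{RB$\pm$ATL\xspace}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\err}{\mathit{err}}
\newcommand{\run}{\mathit{run}}
\newcommand{\keep}{\mathit{keep}}
\newcommand{\Gain}{\mathsf{Gain}}
\newcommand{\Cmp}{\mathsf{Cmp}}
\newcommand{\Phase}{\mathsf{Phase}}
\newcommand{\binf}{\bar\infty}

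\title{Satisfiability and Axiomatisability of Resource-Bounded ATL\\ with Production of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \atlr describes what coalitions can achieve when their actions produce and consume resources. Its model-checking problem is decidable, and its production-free version has a complete axiomatisation. We determine for which numbers of agents and resources \atlr itself is decidable, and for which it can be axiomatised. With one agent and one resource, validity is decidable. In every other case it is not recursively enumerable, so no complete recursive axiomatisation exists. This dichotomy holds both over all models and over finite models. With at least two agents, satisfiability over all models is $\Sigma^1_1$-complete, even for a single resource. We also give a decidable fragment for any number of agents and resources: if one coalition carries all finite bounds, and each bound limits at most one resource, then satisfiability is in 2EXPTIME and finite satisfiability is decidable.
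\end{abstract}

\section{Introduction}

Alternating-Time Temporal Logic (ATL) \cite{AHK} supports two kinds of reasoning about multi-agent systems. One can check a given system against a specification. One can also ask whether a specification is consistent, or whether it implies another one. For the second purpose ATL has a complete axiomatisation and an EXPTIME-complete satisfiability problem \cite{GvD,WLWW}.

Resource-Bounded ATL (RB-ATL) attaches a budget to each strategic modality. As long as actions only consume resources, it too has both a model-checking algorithm and a complete axiomatisation \cite{NALR}. Once actions can produce resources, model checking becomes undecidable for many resource logics \cite{BF}. Alechina, Logan, Nguyen and Raimondi \cite{ALNR} found a logic with unbounded production, \atlr, for which it stays decidable, and is in PSPACE when there is one resource. The general problem was later shown to be 2EXPTIME-complete \cite{ABDL}; see \cite{AL} for a survey. To our knowledge, it has not been known whether the second kind of reasoning also survives the addition of production.

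In this paper we answer that question for every number of agents and resources. We take \atlr as defined in \cite{ALNR}, so a bound may leave some resources unlimited. Validity is decidable for one agent and one resource, and is not recursively enumerable otherwise. The same holds for validity over finite models. With two agents and one resource, satisfiability is already $\Sigma^1_1$-complete. The positive result extends to any number of agents and resources, provided that one coalition carries all finite bounds and each bound limits at most one resource.

Undecidability of satisfiability is known for Counting CTL with diagonal constraints \cite{LMP}. There a formula counts occurrences of propositions, so it controls the counters exactly. In \atlr the costs are chosen by the model, and having more resources never hurts. The encodings available to us limit how much the actions of a long-running strategy produce, but leave the model free to make them more expensive than intended. The main work in the lower bounds is to defeat this \emph{waste}. For one agent we arrange that waste can occur only finitely often, an idea taken from reset nets and lossy counter machines \cite{DFS,Mayr}. For two agents we exclude it altogether, by trapping the amount of resource between two linear inequalities. Encoding a machine by playing an energy level against a counter is in the spirit of \cite{AAHMKT}. That paper shows, however, that games with one counter and one energy level are decidable. Our extra power comes from negated modalities evaluated at different times, which measure the same resource from different starting points.

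The upper bounds use a satisfiability game, in the tradition of \cite{LS}, and the modular voting construction for ATL models \cite{GvD,WLWW}, to which we add costs. In the decidable fragment all budgets move together, so they can be stored on one stack.

Section~\ref{sec:syntax} recalls the logic and shows that it can express production of a given amount. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower bounds and the general upper bound. Section~\ref{sec:dec} treats the decidable cases, and Section~\ref{sec:comp} assembles the classification and compares it with model checking.

\section{Syntax and Semantics of \atlr}\label{sec:syntax}

Fix agents $\Agt=\{1,\dots,n\}$ and resources $1,\dots,r$, where $n,r\ge1$. A \emph{bound} is a vector in $\nat_\infty^r$, where $\nat_\infty=\nat\cup\{\infty\}$. Vectors are added and compared pointwise, and $\infty-k=\infty$ for $k\in\integer$. Formulas are given by
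\[
\phi,\psi::=p\mid\neg\phi\mid\phi\lor\psi\mid\co{A^b}\X\phi\mid\co{A^b}\Box\phi\mid\co{A^b}\phi\U\psi ,
\]
where $p$ is a proposition, $A\subseteq\Agt$ and $b$ is a bound. The last three kinds are \emph{modal} formulas. For modal $\theta$, let $\theta[e]$ be $\theta$ with its outermost bound replaced by $e$. The bound $\binf=(\infty,\dots,\infty)$ is usually omitted. We write $i{:}k$ for the bound that is $k$ on resource $i$ and $\infty$ elsewhere.

\begin{definition}[\cite{ALNR}]
A \emph{model} (resource-bounded concurrent game structure) consists of:
\begin{itemize}
\item a non-empty set $S$ of states, with a valuation of the propositions;
\item for each state $s$ and agent $a$, a set $d(s,a)$ of actions containing $\idle$;
\item a cost $c(s,a,\alpha)\in\integer^r$ for each $\alpha\in d(s,a)$, with $c(s,a,\idle)=\bar0$;
\item a successor $\delta(s,\sigma)\in S$ for each $\sigma\in\prod_{a\in\Agt}d(s,a)$.
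\end{itemize}
It is \emph{finitely branching} if every $d(s,a)$ is finite, and \emph{finite} if in addition $S$ is finite.
\end{definition}

For a joint action $\sigma\in\prod_{a\in A}d(s,a)$, let $\cost(s,\sigma)$ be the sum of the costs of its components. Its \emph{gain} is $-\cost(s,\sigma)$. Its set of outcomes $\out(s,\sigma)$ consists of the states $\delta(s,\sigma')$ with $\sigma'$ extending $\sigma$. A strategy for $A$ assigns to each finite non-empty sequence of states a joint action of $A$ at the last state. It is \emph{$b$-affordable} from $s$ if, on every computation it generates from $s$, the total cost of the actions of $A$ on every prefix is at most $b$.

The formula $\co{A^b}\gamma$ holds at $s$ if $A$ has a $b$-affordable strategy from $s$ all of whose computations satisfy $\gamma$, with the usual meaning of $\X$, $\Box$ and $\mathcal U$. (In \cite{ALNR} affordability is required from all states. This is equivalent, since a strategy can idle on histories that start elsewhere.) The bound is irrelevant when $A=\emptyset$, and we always take it to be $\binf$ in that case.

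A formula is \emph{(finitely) satisfiable} if it holds at some state of some (finite) model. We write $\mathrm{SAT}(n,r)$ and $\mathrm{FINSAT}(n,r)$ for the two decision problems.

For a formula $\phi$, put $\hat\phi=\{(s,e)\in S\times\nat_\infty^r\mid s\models\phi\}$. For $Y\subseteq S\times\nat_\infty^r$, let $\Pre_A(Y)$ be the set of $(s,e)$ such that $A$ has a joint action $\sigma$ with $\cost(s,\sigma)\le e$ and $(s',e-\cost(s,\sigma))\in Y$ for all $s'\in\out(s,\sigma)$.

\begin{lemma}\label{lem:fix}
For modal $\theta$, the set $\{(s,e)\mid s\models\theta[e]\}$ is
\begin{itemize}
\item $\Pre_A(\hat\phi)$, if $\theta=\co{A^b}\X\phi$;
\item the least fixed point of $Y\mapsto\hat\psi\cup(\hat\phi\cap\Pre_A(Y))$, if $\theta=\co{A^b}\phi\U\psi$;
\item the greatest fixed point of $Y\mapsto\hat\phi\cap\Pre_A(Y)$, if $\theta=\co{A^b}\Box\phi$.
\end{itemize}
All approximants are upward closed in $e$. In a finitely branching model, both fixed points are reached after $\omega$ steps.
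\end{lemma}

\begin{proof}
A strategy splits into a first action and one strategy for each outcome, and it can idle once its goal is achieved. This gives the first item, and shows that the set is a fixed point in the other two. From any fixed point of the third operator, $A$ can affordably stay in that fixed point forever, so the set is the greatest one. If $(s,e)$ is outside the least fixed point of the second operator, then every $e$-affordable strategy has a computation that stays outside it up to and including the first failure of $\phi$, if any. This computation violates $\phi\U\psi$. Finally, $\Pre_A$ preserves upward closure, and under finite branching it commutes with increasing unions and decreasing intersections.
\end{proof}

The \emph{rank} of $(s,e)$ is the ordinal stage at which it enters the least fixed point (for a true until formula) or leaves the approximants of the greatest one (for a false box formula).

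\begin{lemma}\label{lem:pad}
If $n\le n'$ and $r\le r'$, then $\mathrm{SAT}(n,r)$ reduces to $\mathrm{SAT}(n',r')$, and likewise for $\mathrm{FINSAT}$.
\end{lemma}

\begin{proof}
Replace agent $n$ by the agents $n,\dots,n'$ in every coalition, and pad all bounds with $\infty$. A model of the old formula becomes a model of the new one by adding agents that can only idle and resources that are never used. Conversely, merge $n,\dots,n'$ into one agent, whose actions are their joint actions, and forget the additional resources.
\end{proof}

Bounds are non-negative, so no modality says directly that an action produces something. For $k\in\integer$ we therefore introduce an auxiliary operator. Let $s\models\Gain_a^{i,k}\phi$ if agent $a$ has an action at $s$ whose gain on resource $i$ is at least $k$ and all of whose outcomes satisfy $\phi$.

\begin{lemma}\label{lem:gain}
From a formula $\chi$ that uses $\Gain$ one can compute an \atlr formula that is satisfiable iff $\chi$ is, and finitely satisfiable iff $\chi$ is. Every bound introduced has at most one finite component.
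\end{lemma}

\begin{proof}
Choose $K\ge1$ larger than $|k|$ for all $\Gain_a^{i,k}$ in $\chi$. Take new propositions $p_{a,i}$ and $t_j$ for $j\in\integer_3$. Let $\zeta$ say, under $\co\emptyset\Box$, that exactly one $t_j$ holds and that, for all $j,a,i$,
\[
t_j\to\co\emptyset\X t_{j+1},\qquad \co{\{a\}^{i:K}}\X p_{a,i},\qquad \neg\co{\{a\}^{i:K-1}}\X p_{a,i}.
\]
Obtain $\chi'$ from $\chi$ by replacing each $\Gain_a^{i,k}\phi$ with
\[
\bigvee_{j\in\integer_3}\Big(t_j\land\co{\{a\}^{i:K-k}}\big(t_j\lor(t_{j+1}\land\phi)\big)\U\big(t_{j+2}\land p_{a,i}\big)\Big).
\]
At states reachable from a state satisfying $\zeta$, this until formula can only be fulfilled after exactly two steps. The second step is possible exactly when $a$ has at least $K$ units of resource $i$. So the formula says that some action of $a$ forces $\phi$ and takes $K-k$ units to at least $K$, which is the meaning of $\Gain_a^{i,k}\phi$. Thus $\zeta$ implies $\chi\leftrightarrow\chi'$. The required formula is $\zeta\land\chi'$.

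It remains to turn a model of $\chi$ into a model of $\zeta\land\chi$. Give each agent, for each $i$, a new action that acts like $\idle$ but costs $K$ on resource $i$ and nothing on the others. Let states additionally record the time modulo $3$ and which agents have just used which new actions. Interpret $t_j$ and $p_{a,i}$ accordingly. Then $\zeta$ holds, and finiteness is preserved. A coalition can always replace a new action with $\idle$. Hence $\Gain$, and $\Pre_A$ on upward closed sets, commute with taking inverse images under the projection to the old model. By Lemma~\ref{lem:fix} and induction on formulas, $\chi$ remains true.
\end{proof}

As an example, take $n=r=1$ and the formula
\[
p\land\neg\co{\{1\}^0}\top\U q\land\co\emptyset\Box\big(p\to(\Gain_1^{1,1}p\land\co{\{1\}}\top\U q)\big).
\]
It holds at $s_0$ in a model with $p$-states $s_0,s_1,\dots$, where moving from $s_k$ to $s_{k+1}$ produces one unit, moving from $s_k$ to a $q$-state costs $k+1$, and idling changes nothing. In a finite model, some fixed amount suffices to get to $q$ from every reachable $p$-state, and the agent could produce that amount first. By Lemma~\ref{lem:gain}, \atlr therefore lacks the finite model property even when $n=r=1$, and the two satisfiability problems need separate treatment.

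\section{Lower Bounds}\label{sec:lower}

This section establishes the negative half of the classification.

\begin{theorem}\label{thm:lower}
If $n\ge2$, then $\mathrm{SAT}(n,r)$ is $\Sigma^1_1$-hard. If $n\ge2$ or $r\ge2$, then $\mathrm{SAT}(n,r)$ and $\mathrm{FINSAT}(n,r)$ are $\Sigma^0_1$-hard.
\end{theorem}

By Lemma~\ref{lem:pad} we may assume that $(n,r)$ is $(2,1)$ or $(1,2)$.

A \emph{machine} has two counters $c_1,c_2$ over $\nat$, finitely many locations, and transitions $(\ell,op,\ell')$. Here $op$ increments a counter, decrements a positive counter, or checks that a counter is zero. It may be nondeterministic. Runs start in $(\ell_0,0,0)$, and there is a halting location $\ell_h$ without outgoing transitions. Reachability of $\ell_h$, and of $(\ell_h,0,0)$, is $\Sigma^0_1$-hard \cite{Minsky}. Whether some run visits $\ell_0$ infinitely often is $\Sigma^1_1$-hard \cite{AH}.

\subsection{Flowcharts}

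Both reductions go through the following intermediate problem. A \emph{flowchart} is a finite directed graph with an initial vertex $q_0$, a set of accepting vertices, and a finite set of \emph{meters}. Each meter $\mu$ belongs to a resource $i_\mu$. Each vertex $q$ is existential or universal, and carries vectors $g(q),f(q)\in\integer^r$. These are the intended gains of agent $1$ and of all agents together. A vertex may \emph{reset} some meters and \emph{test} some others. If $n=1$, all vertices are existential and $f=g$.

An existential vertex has one \emph{choice set}, the set of its successors. A universal vertex has the choice set $\{q'\}$ for each successor $q'$.

\begin{definition}
A \emph{solution} of a flowchart is a directed graph whose nodes are all reachable from a root. Each node is labelled with a vertex $q$, a \emph{stock} $x\in\nat^r$, a reading $y_\mu\in\nat$ of each meter, and a \emph{waste} $w\in\nat^r$, subject to the following conditions.
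\begin{itemize}
\item The root has vertex $q_0$, and its stock and readings are zero.
\item A node has one successor for each choice set $R$ of its vertex $q$. That successor has a vertex in $R$, stock $x+g(q)-w$, and readings
\[
y'_\mu=\begin{cases}0&\text{if $q$ resets $\mu$,}\\ \max\{0,\;y_\mu+f_{i_\mu}(q)-w_{i_\mu}\}&\text{otherwise.}\end{cases}
\]
\item If $q$ tests $\mu$, then $y_\mu=0$.
\item Every infinite path visits accepting vertices infinitely often.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:flow}
From a flowchart one can compute a formula that is satisfiable iff the flowchart has a solution, and is finitely satisfiable if the flowchart has a finite solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gain} we may use $\Gain$. The propositions are the vertices, $\ok$, and $\err_\mu$ for each meter. Let $\run$, $\mathit{acc}$ and $\keep_\mu$ be the disjunctions of all vertices, of the accepting ones, and of those not resetting $\mu$. The formula is
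\[
q_0\land\co{\{1\}^{\bar0}}\Box\ok\land\co\emptyset\Box\xi,
\]
where $\xi$ says that at most one vertex is true and that the following hold for all $q$, $i$ and $\mu$:
\begin{enumerate}
\item[(F1)] $q\to\neg\Gain_1^{i,\,g_i(q)+1}\ok$;
\item[(F2)] for each choice set $R$ of $q$: if $n=1$, then $q\to\co\emptyset\X(\ok\to\bigvee R)$, and if $n=2$, then $q\to\Gain_2^{1,\,f(q)-g(q)}(\ok\to\bigvee R)$;
\item[(F3)] $q\to\co{\Agt^{i_\mu:1}}\X\err_\mu$, if $q$ tests $\mu$;
\item[(F4)] $\run\to\neg\co{\Agt^{i_\mu:0}}\keep_\mu\U\err_\mu$;
\item[(F5)] $\co\emptyset\top\U(\mathit{acc}\lor\neg\run)$.
\end{enumerate}

$(\Rightarrow)$: Let $F$ witness $\co{\{1\}^{\bar0}}\Box\ok$. We build a tree of histories consistent with $F$, starting from the initial state. Each history ends in a state $s$ satisfying a unique vertex $q$. Its stock is the total gain of agent $1$ so far, which is non-negative. We maintain the invariant
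\begin{equation}\label{eq:inv}
s\not\models\co{\Agt^{i_\mu:y_\mu}}\keep_\mu\U\err_\mu\quad\text{for every }\mu.
\end{equation}
It holds at the root by (F4).

Let $\alpha$ be the action chosen by $F$ at the current history. It forces $\ok$, so by (F1) its gain is $g(q)-w$ for some $w\in\nat^r$. This $w$ is the waste of the node. For each choice set $R$, (F2) gives an action profile containing $\alpha$, with total gain at least $f(q)-w$, whose outcome $s'$ satisfies a vertex in $R$. Extend the history by $s'$.

If $y'_\mu=0$, the invariant holds at $s'$ by (F4). Otherwise $\keep_\mu$ holds at $s$, and the profile takes $y_\mu$ units of resource $i_\mu$ to at least $y'_\mu$ units. A violation of \eqref{eq:inv} at $s'$ would then give one at $s$. If $q$ tests $\mu$, then $\keep_\mu$ holds at $s$, so (F3) and \eqref{eq:inv} imply $y_\mu=0$. The acceptance condition follows from (F5).

$(\Leftarrow)$: Given a solution, take as states its nodes and sinks $\mathit{good}$, $\mathit{bad}$ and $e_\mu$. In the sinks the agents can only idle. A node satisfies its vertex and $\ok$, the sink $\mathit{good}$ satisfies $\ok$, and $e_\mu$ satisfies $\err_\mu$. Nothing else is true.

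At a node with vertex $q$ and waste $w$, agent $1$ can idle or play $\mathit{go}$, with gain $g(q)-w$. For each $\mu$ tested by $q$ it can also play $\mathit{alarm}_\mu$, which costs one unit of resource $i_\mu$. If $n=1$, then $\mathit{go}$ leads to the successor node, $\mathit{alarm}_\mu$ to $e_\mu$, and $\idle$ to $\mathit{bad}$. If $n=2$, agent $2$ can idle or play a choice set $R$, with gain $f(q)-g(q)$. Then $(\mathit{go},R)$ leads to the successor for $R$, $(\mathit{go},\idle)$ to $\mathit{good}$, $(\mathit{alarm}_\mu,\idle)$ to $e_\mu$, and every other profile to $\mathit{bad}$.

Playing $\mathit{go}$ at all nodes is $\bar0$-affordable from the root and maintains $\ok$. No other action of agent $1$ forces $\ok$ at a node, which gives (F1). Conditions (F2), (F3) and (F5) hold by construction. For (F4), consider a path that starts at a node with $0$ units of resource $i_\mu$ and passes through nodes that do not reset $\mu$. By induction, the amount held jointly by the agents at each node is at most its reading $y_\mu$. So $\mathit{alarm}_\mu$ is never affordable in a profile leading to $e_\mu$. Finally, the model is finite if the solution is.
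\end{proof}

In the constructions below, a vertex is existential and non-accepting, has $g=f=\bar0$, and neither tests nor resets, unless we say otherwise.

\subsection{Two agents and one resource}

We use two meters with readings $y$ and $z$, and an accepting vertex $\mathit{sink}$ with a self-loop. The first meter is never reset.

For integers $0<u<v$, the gadget $\Cmp(\mu,u,v)$ has an entry vertex with two successors. One has $g=-u$ and $f=-v$ and leads back to the entry. The other tests $\mu$ and leads to $\mathit{sink}$.

\begin{lemma}\label{lem:cmp}
In a solution, $vx\ge uy_\mu$ at every node labelled with the entry of $\Cmp(\mu,u,v)$. Conversely, from $(x,y_\mu)=(Nu,Nv)$ with $N\in\nat$, the gadget can be completed with finitely many nodes.
\end{lemma}

\begin{proof}
A step in the gadget with waste $w$ decreases $vx-uy_\mu$ by at least $(v-u)w\ge0$. By the acceptance condition the test is reached, and there $vx-uy_\mu=vx\ge0$. For the converse, take the loop $N$ times without waste.
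\end{proof}

Call a pair of vectors $P=(x_0,y_0,z_0)$ and $P'=(x_1,y_1,z_1)$ in $\nat^3$ \emph{admissible} if, for $a=x_1-x_0$ and $b=y_1-y_0$,
\[
z_1-z_0=b,\qquad 0<x_1<z_1<y_1,\qquad (ay_1-bx_1)(az_1-bx_1)<0 .
\]
For such a pair and $J\subseteq\integer_6$, the gadget $\Phase(P,P',J)$ joins a given entry vertex, which has $g=f=0$, to a given exit vertex. It has vertices $h_j$ for $j\in\integer_6$, and an edge from the entry to $h_0$. From $h_j$ one can move to $h_{j+1}$ through a vertex with $g=a$ and $f=b$. If $j\in J$, one can also move from $h_j$ to a universal vertex. Its three successors are the exit and the entries of $\Cmp(y,x_1,y_1)$ and $\Cmp(z,x_1,z_1)$.

We say that a node at the entry \emph{holds} $NP$ if $(x,y)=(Nx_0,Ny_0)$ and one of the following is true: $z=Nz_0$ and the entry resets nothing, or $z_0=0$ and the entry resets $z$.

\begin{lemma}\label{lem:phase}
Suppose that a solution enters $\Phase(P,P',J)$ from a node holding $NP$, where $N\in\nat$. Then $N\bmod6\in J$, and the exit is reached with $(x,y,z)=NP'$. Conversely, if $N\bmod6\in J$, then from such a node the gadget, including both comparisons, can be completed with finitely many nodes.
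\end{lemma}

\begin{proof}
By the acceptance condition, the universal vertex is reached after some number $N+\Delta$ of moves between the $h_j$, where $\Delta\in\integer$. Its three successors have the same values $x,y,z$. If $W\ge0$ is the total waste from the entry up to and including the universal vertex, then
\[
x=Nx_1+a\Delta-W,\qquad y\ge Ny_1+b\Delta-W,\qquad z\ge Nz_1+b\Delta-W .
\]
Lemma~\ref{lem:cmp} gives $y_1x\ge x_1y$ and $z_1x\ge x_1z$. Substituting,
\[
\Delta(ay_1-bx_1)\ge W(y_1-x_1)\ge0,\qquad \Delta(az_1-bx_1)\ge W(z_1-x_1)\ge0 .
\]
The two coefficients of $\Delta$ have opposite signs. Hence $\Delta=0$, and then $W=0$. So $N\bmod6\in J$, $x=Nx_1$, $y\ge Ny_1$ and $z\ge Nz_1$. The comparisons make the last two inequalities equalities.

For the converse, make $N$ moves without waste. The values stay on the segment from $NP$ to $NP'$, so they are non-negative. The comparisons can be completed by Lemma~\ref{lem:cmp}.
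\end{proof}

Two phases multiply $N$ by a constant. For $\lambda\in\{2,3,5,\frac52,\frac53\}$, put
\[
P_0=(6,18,0),\qquad P_1=(66,180,162),\qquad P^\lambda=(6\lambda,\,18\lambda,\,18\lambda-18).
\]
These are integer vectors. The pair $(P_0,P_1)$ is admissible, the two factors being $108$ and $-972$. The pair $(P_1,P^\lambda)$ is admissible because $\frac32<\lambda<\frac{11}2$, the factors being $-108\lambda$ and $108(11-2\lambda)$.

\begin{lemma}\label{lem:two}
Given a machine and a set $L$ of its locations, one can compute a flowchart for $(n,r)=(2,1)$ that has a solution iff some run halts or visits $L$ infinitely often. If some run halts, it has a finite solution.
\end{lemma}

\begin{proof}
Following Minsky \cite{Minsky}, we represent the counters by a number $N=2^{c_1}3^{c_2}5^k$, where $k$ is irrelevant. Let $p_1=2$ and $p_2=3$. Each operation on $c_i$ gets a multiplier $\lambda$ and a set $J\subseteq\integer_6$:
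\begin{center}
\begin{tabular}{l|c|l}
operation&$\lambda$&$J$\\\hline
increment&$p_i$&all residues\\
decrement&$5/p_i$&residues divisible by $p_i$\\
zero check&$5$&residues not divisible by $p_i$
\end{tabular}
\end{center}
The operation is enabled iff $N\bmod6\in J$, and then $\lambda N$ represents its result.

Every location is a vertex that resets $z$. Those in $L$ are accepting, and $\ell_h$ has an edge to $\mathit{sink}$. For each transition $(\ell,op,\ell')$ we add a new vertex $m$, a copy of $\Phase(P_0,P_1,J)$ from $\ell$ to $m$, and a copy of $\Phase(P_1,P^\lambda,\integer_6)$ from $m$ to $\ell'$. The initial vertex is universal, has $g=6$ and $f=18$, and leads to $\ell_0$ and to $\Cmp(y,6,18)$.

In a solution, the waste $w$ of the root satisfies $18(6-w)\ge6(18-w)$, so $w=0$. Hence $\ell_0$ is reached holding $1\cdot P_0$. Follow the path that never enters a comparison. By Lemma~\ref{lem:phase}, from a location other than $\ell_h$ holding $NP_0$, it takes an enabled transition and reaches the next location holding $\lambda NP_0$. So the path describes a run. By the acceptance condition, this run halts or visits $L$ infinitely often.

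Conversely, the second parts of Lemmas~\ref{lem:cmp} and~\ref{lem:phase} turn such a run into a solution, which is finite if the run halts.
\end{proof}

Together with Lemma~\ref{lem:flow}, this proves Theorem~\ref{thm:lower} for $n\ge2$. For $\Sigma^1_1$-hardness, take $L=\{\ell_0\}$ and remove all transitions into $\ell_h$, which we may assume differs from $\ell_0$. For $\Sigma^0_1$-hardness, take $L=\emptyset$. The formula then has a finite model if the machine can halt, and no model otherwise.

\subsection{One agent and two resources}

Universal vertices are not available here. Instead we use a quantity that never increases and that drops at every error in the simulation.

\begin{lemma}\label{lem:one}
Given a machine, one can compute a flowchart for $(n,r)=(1,2)$ that has a finite solution if $(\ell_h,0,0)$ is reachable, and no solution otherwise.
\end{lemma}

\begin{proof}
Extend the machine so that from $\ell_h$ it checks both counters for zero and returns to $\ell_0$. Each resource $i$ has two meters, with readings $y_i$ and $u_i$. The second is never reset, so $u_i=x_i$ at all nodes.

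The locations are vertices, and only $\ell_h$ is accepting. The initial vertex $q_0$ has gain $(1,0)$, a self-loop, and an edge to $\ell_0$. For a transition $(\ell,op,\ell')$ on counter $i$, let $j=3-i$. Add an edge from $\ell$ to a new vertex $h$, and a loop at $h$ through a vertex with gain $-1$ on resource $i$ and $+1$ on resource $j$. Add also a path from $h$ through a vertex that tests $y_i$, and then through an \emph{operation vertex} that resets $y_i$, to $\ell'$. The gains $(g_i,g_j)$ of the operation vertex are $(1,-2)$ for an increment, $(-1,2)$ for a decrement, and $(0,0)$ for a zero check. For a zero check it also tests $u_i$.

Counter $k$ is represented by $m_k=x_k-y_k$. In a step that resets $y_k$ we have $m'_k=x'_k$, and in any other step $m'_k=\min\{m_k,x'_k\}$. In particular $m_k\ge0$. Put
\[
\Phi=x_1+x_2+m_1+m_2\in\nat .
\]

Suppose that there is a solution, and follow its unique infinite path, which must leave $q_0$. From then on, a step from a vertex other than an operation vertex does not increase $x_1+x_2$, $m_1$ or $m_2$. At an operation vertex we have $y_i=0$, because the preceding vertex tests $y_i$ and has gain $\bar0$. So $m_i=x_i$ both before and after the step. As $2g_i+g_j=0$,
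\[
\Phi'-\Phi=-2w_i-w_j+(m'_j-m_j)\le0 .
\]
Thus $\Phi$ is eventually constant. From that point on there is no waste, and the only changes to $(m_1,m_2)$ are the additions of $g_i$ to $m_i$ at operation vertices. At a zero check, $m_i=x_i=u_i=0$. Hence $(m_1,m_2)$ follows the extended machine exactly. The location $\ell_h$ is visited infinitely often, and each visit is followed by the two zero checks. Between two late visits we therefore find a run from $(\ell_0,0,0)$ to $(\ell_h,0,0)$.

Conversely, take such a run, and let $C\ge1$ bound $c_1+c_2$ on it. Use no waste. Produce $2C$ units at $q_0$ and then repeat the run forever. For each transition on counter $i$, take the loop at $h$ until $y_i=0$. This keeps $m_k=c_k$ and $y_1+y_2+2(c_1+c_2)=2C$, so $y_j\ge2$ whenever an increment needs it. Only finitely many labels occur. Closing a loop at two visits to $\ell_h$ with equal labels gives a finite solution.
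\end{proof}

Lemmas~\ref{lem:flow} and~\ref{lem:one} complete the proof of Theorem~\ref{thm:lower}.

\section{Upper Bound}\label{sec:upper}

Under infinite branching the ranks in Lemma~\ref{lem:fix} can be transfinite, so a matching upper bound does not follow directly from the semantics. We obtain it by making the branching finite.

\begin{theorem}\label{thm:upper}
Every satisfiable \atlr formula has a countable, finitely branching model, and $\mathrm{SAT}(n,r)$ is in $\Sigma^1_1$.
\end{theorem}

Fix a formula $\phi_0$. Let $\Cl$ consist of its subformulas, together with $\theta[\binf]$ for each modal subformula $\theta$. A \emph{type} is a set $T\subseteq\Cl$ that respects $\neg$ and $\lor$. A type \emph{accepts} $\co{A^b}\phi\U\psi$ if it contains $\psi$. It \emph{rejects}
\begin{itemize}
\item $\co{A^b}\phi\U\psi$, if it contains neither $\phi$ nor $\psi$;
\item $\co{A^b}\Box\phi$, if it does not contain $\phi$;
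\item any modal $\theta$ whose bound is not $\binf$, if it does not contain $\theta[\binf]$.
\end{itemize}

A \emph{claim} is a triple $(+,\theta,e)$ or $(-,\theta,e)$. Here $\theta\in\Cl$ is modal, and the \emph{credit} $e\in\nat_\infty^r$ is infinite in the same components as the bound of $\theta$. The claim asserts that $\theta[e]$ is true or false, respectively. We write $A_\kappa$ and $e_\kappa$ for the coalition and credit of a claim $\kappa$. Positive until claims and negative box claims are \emph{critical}. A \emph{demand} asserts that a given formula of $\Cl$ is true, or that it is false.

Two players, Builder and Refuter, play a game whose positions are finite sets of claims and demands. The initial position demands that $\phi_0$ is true. A round has three steps.
\begin{enumerate}
\item Builder chooses a type $T$ that meets the demands. The claims of the round are the \emph{old} claims, those of the position, and one \emph{new} claim for each modal $\theta\in\Cl$. Its credit is the bound of $\theta$, and it is positive iff $\theta\in T$. Builder loses if there is no such type, if $T$ rejects the formula of a positive claim, or if $T$ accepts the formula of a negative claim. Claims whose formula is neither accepted nor rejected are \emph{open}.
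\item For each open positive claim $\kappa$, Builder chooses costs $c(\kappa,a)\in\integer^r$ for $a\in A_\kappa$, with sum $c_\kappa\le e_\kappa$. We put $c(\idle,a)=\bar0$.
\item Refuter chooses $B\subseteq\Agt$ and a \emph{vote} $v(a)$ for each $a\in B$. A vote is $\idle$ or an open positive claim $\kappa$ with $a\in A_\kappa$. Let $c_v=\sum_{a\in B}c(v(a),a)$. If $B\ne\Agt$, he \emph{selects} at most one open negative claim with coalition $B$. If $B=\Agt$, all such claims are selected.
\end{enumerate}
The following open claims are then \emph{passed}:
\begin{itemize}
\item each positive $\kappa$ for which all members of $A_\kappa$ vote, with credit $e_\kappa-c_\kappa$;
\item each selected $\nu$ with $c_v\le e_\nu$, with credit $e_\nu-c_v$;
\item each negative claim with coalition $\Agt$ and credit $\binf$.
\end{itemize}
They form the next position, except that a claim about $\co{A^b}\X\phi$ becomes a demand of the same sign about $\phi$. A \emph{thread} is a sequence of claims in consecutive rounds, each obtained by passing the previous one. Builder wins an infinite play if it has no infinite thread of critical claims.

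\begin{lemma}\label{lem:complete}
If $\phi_0$ is satisfiable, then Builder has a winning strategy.
\end{lemma}

\begin{proof}
Builder keeps a state $s$ of a model of $\phi_0$ at which all claims and demands of the position are correct. She chooses the type of $s$, so all claims of the round are correct and she does not lose in step~1. For each open positive $\kappa$ she takes a joint action $\sigma^\kappa$ witnessing the corresponding clause of Lemma~\ref{lem:fix}, one that lowers the rank if $\kappa$ is critical. She announces the costs of its components.

Refuter's votes determine a joint action $\sigma$ of $B$ with cost $c_v$: an agent voting for $\kappa$ plays its part of $\sigma^\kappa$, and the other members of $B$ idle. Every passed positive claim is correct at every outcome of $\sigma$. By Lemma~\ref{lem:fix}, the same holds for every passed negative claim with coalition $\Agt$, because the full profile is affordable for it. At most one other negative claim is passed. By Lemma~\ref{lem:fix} it is correct at some outcome, with smaller rank if it is critical. Builder moves to that outcome, or to any outcome if there is no such claim. Ranks strictly decrease along critical threads, so these threads are finite.
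\end{proof}

\begin{lemma}\label{lem:sound}
If Builder has a winning strategy, then $\phi_0$ has a countable, finitely branching model.
\end{lemma}

\begin{proof}
The states are the finite sequences of complete rounds consistent with the strategy. At a state $s$, the strategy determines the type $T(s)$ and the costs of the next round. The propositions true at $s$ are those in $T(s)$.

Let $\nu_0,\dots,\nu_{k-1}$ be the open negative claims at $s$ whose coalition is not $\Agt$. The actions of agent $a$ are its possible votes, at the costs chosen by Builder, and \emph{jokers} numbered $0,\dots,k-1$. A joker costs $L\ge0$ on every resource. We take $L$ so large that the cost of any profile containing a joker exceeds, on every resource, all finite credits of the round.

A profile without jokers is read as a move of Refuter with $B=\Agt$. For a profile with jokers, let $j$ be the sum of their numbers modulo $k$. If all agents outside $A_{\nu_j}$ play jokers, then $B=A_{\nu_j}$, jokers inside $B$ are read as $\idle$, and $\nu_j$ is selected. Otherwise $B$ is the set of agents not playing jokers, and nothing is selected. This defines $\delta$. The model has two properties.
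\begin{enumerate}
\item[(a)] For each open positive $\kappa$, the coalition $A_\kappa$ has a joint action $\sigma$ of cost at most $e_\kappa$ such that, in every outcome, $\kappa$ is passed with credit $e_\kappa-\cost(s,\sigma)$.
\item[(b)] For each open negative $\nu$ and each joint action $\sigma$ of $A_\nu$ of cost at most $e_\nu$, there is an outcome in which $\nu$ is passed with credit at least $e_\nu-\cost(s,\sigma)$.
\end{enumerate}
For (a), all members of $A_\kappa$ vote for $\kappa$. For (b), if $A_\nu\ne\Agt$, the other agents play jokers that make the sum select $\nu$, and then $c_v\le\cost(s,\sigma)$. If $A_\nu=\Agt$, then either $\sigma$ has no jokers or $e_\nu=\binf$, and $\nu$ is passed in both cases.

We show that $\theta\in T(s)$ iff $s\models\theta$, by induction on $\theta\in\Cl$. Subformulas come first, and $\theta[\binf]$ comes before $\theta$ if they differ. Only the modal case needs an argument. Let $b$ be the bound of $\theta$.

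If $\theta\in T(s)$, the coalition follows the new claim using (a) while it is open, and idles afterwards. This is $b$-affordable. A next claim turns into a demand, which is met. A box claim is never rejected, so its argument always holds. An until claim is never rejected and has no infinite thread, so its first argument holds until it is accepted. In each case $s\models\theta$.

If $\theta\notin T(s)$, take any $b$-affordable strategy. Use (b) to follow the new negative claim along one of its computations. The credit of the claim stays at least as large as the amount that the coalition actually has, so (b) remains applicable while the claim is open. An open next claim turns into a demand that refutes the strategy. The formula of the claim is never accepted. If it is eventually rejected, then by the induction hypothesis the strategy fails on some continuation of the computation. If the claim stays open forever, it is not critical. It is then an until claim, and its second argument never holds. So $s\not\models\theta$.

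In particular $\phi_0$ holds at the initial state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first statement follows from the two lemmas. Consequently $\phi_0$ is satisfiable iff the following two objects exist. The first is a model whose states are natural numbers, with explicit finite lists of actions. The second is a table of the extensions and finite approximants of the formulas in $\Cl$, which obeys the Boolean clauses and Lemma~\ref{lem:fix} and makes $\phi_0$ true somewhere. Both are coded by sets of natural numbers, and the conditions on them are arithmetical.
\end{proof}

\section{Decidable Cases}\label{sec:dec}

Call $\phi_0$ a \emph{single-budget formula} if there is a non-empty coalition $H$ such that each modal subformula either has bound $\binf$, or has coalition $H$ and a bound with exactly one finite component. Different subformulas may limit different resources. The fragment contains all of ATL, and all of \atlr when $n=r=1$.

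\begin{theorem}\label{thm:dec}
For single-budget formulas, with bounds in binary, satisfiability is in 2EXPTIME and finite satisfiability is decidable.
\end{theorem}

Fix such a formula $\phi_0$. A claim is \emph{budgeted} if its credit is not $\binf$. It then concerns one resource, and we identify its credit with a natural number.

\subsection{The restricted game}

We change the game of Section~\ref{sec:upper} in three ways.
\begin{enumerate}
\item[(R1)] If after step 1 there are two negative claims about the same formula, the one with the smaller credit is discarded.
\item[(R2)] In step 2, Builder only chooses an integer $c_\kappa\le e_\kappa$ for each open positive budgeted claim $\kappa$. Costs play no role in passing claims that are not budgeted.
\item[(R3)] A selected budgeted claim $\nu$ is passed in just two cases. If all members of $H$ vote $\idle$, it keeps its credit. If they all vote for one budgeted $\kappa$ on the same resource as $\nu$, and $c_\kappa\le e_\nu$, it gets credit $e_\nu-c_\kappa$.
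\end{enumerate}
Now a position contains at most one claim of each sign about each formula. For negative claims this is (R1). For positive claims it holds because each agent has one vote, and claims of the empty coalition have credit $\binf$. So Builder wins an infinite play iff, for each $\theta$, there are infinitely many rounds in which no old critical claim about $\theta$ is passed. Adding to the positions the usual pointer that cycles through $\Cl$ makes this a B\"uchi condition.

\begin{lemma}\label{lem:restricted}
The formula $\phi_0$ is satisfiable iff Builder wins the restricted game.
\end{lemma}

\begin{proof}
$(\Rightarrow)$: Use the strategy of Lemma~\ref{lem:complete}, with $c_\kappa$ the total cost of $\sigma^\kappa$ on the resource of $\kappa$. The new rules only pass fewer claims.

$(\Leftarrow)$: We adapt the model of Lemma~\ref{lem:sound}. Fix a leader in $H$. A vote for a budgeted $\kappa$ on resource $i$ costs, on that resource, $c_\kappa$ for the leader and $0$ for the other members of $H$. It costs $L$ on the other resources. Jokers and votes for other claims cost $L$ on all resources. Here $L\ge0$ exceeds the largest finite credit plus the largest $|c_\kappa|$. If every member of $H$ idles or votes for a budgeted claim, we replace each of their actions with that of the leader before reading the profile as a move of Refuter. All other profiles are read as before.

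Property (a) still holds, since the replacement never alters the actions of a coalition $A_\kappa$ that votes unanimously for $\kappa$. Property (b) holds as before for claims that are not budgeted, since jokers are never replaced. Suppose that $\nu$ is budgeted, on resource $i$, and that a joint action of $H$ costs at most $e_\nu$ on $i$. By the choice of $L$, each member idles or votes for a budgeted claim on $i$. The cost on $i$ is therefore that of the leader's action. After the replacement the vote is unanimous and has this same cost. So (R3) gives (b).

One point changes in the induction. When the negative claim we follow is discarded by (R1), we switch to the one that is kept. Consider the difference between the credit followed and the amount the coalition actually has. By (b) it never decreases. After the first round, each switch is to a new claim. It strictly increases the difference and leaves it at most equal to the bound of $\theta$. So there are finitely many switches, after which we follow a thread, as the argument requires.
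\end{proof}

Call a strategy of Builder \emph{bounded} if one number bounds all finite credits in all positions consistent with it.

\begin{lemma}\label{lem:bounded}
The formula $\phi_0$ is finitely satisfiable iff Builder has a bounded winning strategy in the restricted game.
\end{lemma}

\begin{proof}
$(\Leftarrow)$: Builder wins the B\"uchi game while staying in a finite set of positions, so she can do so with a positional strategy. In the construction of Lemma~\ref{lem:restricted} we may then take the reachable positions as states. Properties (a) and (b) are unchanged, and paths still correspond to winning plays. This gives a finite model.

$(\Rightarrow)$: Fix a finite model of $\phi_0$. Let $W$ bound the absolute values of the components of all joint costs. By Lemma~\ref{lem:fix} all ranks are finite. Let $R$ bound the ranks of the new critical claims at all states. There is also a number $K$ with the following property: if a formula of $\Cl$ that limits one resource holds at a state with some finite credit, then it holds there with credit $K$.

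Builder plays as in Lemma~\ref{lem:restricted}, with one change. For a positive budgeted box claim $\kappa$ whose witnessing action costs $c$, she announces $c_\kappa=\max\{c,e_\kappa-K\}$. If $\kappa$ is passed, its credit is $\min\{e_\kappa-c,K\}$, and it is still correct by the choice of $K$. Negative claims can only be dropped, or receive smaller credits, as a result. Since the approximants are upward closed, this keeps them correct and does not raise their ranks. So the strategy is still winning.

It is also bounded. Positive box claims are passed with credit at most $K$. A critical claim descends from a new claim in at most $R$ steps, each adding at most $W$ to its credit. Finally, consider an open budgeted claim $(-,\theta,e)$ about an until formula. As $\theta$ is not rejected, $\theta[\binf]$ holds at the current state. Its rank is finite, so $\theta$ holds there with some finite credit, and hence with credit $K$. Thus $e<K$, and the claim can only be passed with credit below $K+W$.
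\end{proof}

\subsection{Storing the credits on a stack}

\begin{lemma}\label{lem:pushdown}
The restricted game can be simulated, round by round, by a pushdown B\"uchi game that is computable in exponential time.
\end{lemma}

\begin{proof}
The number $c_\kappa$ affects the next position only if all of $H$ vote for $\kappa$. We may therefore reorder the round. After step 1 and (R1), Refuter commits himself either to a unanimous vote of $H$ for a particular budgeted $\kappa$, or to making no such vote. In the first case Builder then chooses $c_\kappa$. Finally Refuter completes his move. Her answers to his possible commitments amount to a move in step 2, so the two versions are equivalent.

After a commitment to $\kappa$, discard all budgeted claims except $\kappa$ and the open negative claims on its resource. None of the discarded claims could be passed. All remaining credits have to change by the same amount $-c_\kappa$. Builder chooses a direction and performs this change in unit steps. She may not take the credit of $\kappa$ below zero, and a negative claim whose credit falls below zero is dropped. The intermediate configurations are non-accepting, so she loses if she never stops.

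At most $3|\Cl|$ credits exist at any time, and we keep them in that many registers. Let $\beta$ be the largest finite number in a bound of $\phi_0$, or $0$ if there is none. We need to release a register, load it with a number at most $\beta$, compare it with such a number, and add $1$ or $-1$ to all registers in use.

The control state stores each value up to $\beta$ exactly, and otherwise records that the register is \emph{large}. Stack symbols are sets of registers. The invariant is that a large register has value $\beta+d$, where $d\ge1$ is the depth of the topmost stack symbol that contains it.
\begin{itemize}
\item To add $1$, push the set of registers that have value $\beta$ (possibly empty), mark them large, and increment the other small values.
\item To subtract $1$, decrement the small values and pop the top symbol, if there is one. Each large register in that symbol gets the value $\beta$.
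\end{itemize}
Both operations preserve the invariant. The other operations use only the control state. Obsolete occurrences of a register in the stack do no harm: they are ignored while it is not large, and a new occurrence is pushed above them when it becomes large.

The control state also holds the demands, the claims without their credits, the type, Refuter's commitment and the B\"uchi pointer. So there are exponentially many control states and stack symbols.
\end{proof}

We use two published results. The winner of a pushdown parity game can be computed in time exponential in the size of the pushdown system \cite{Wal}. For the second result, let $\mathsf{B}Y.\chi$ mean that there is a finite bound on the size of the finite sets $Y$ satisfying $\chi$. Over the infinite binary tree, satisfiability is decidable for formulas built from monadic second-order (MSO) formulas using $\mathsf B$, $\exists$, $\land$ and $\lor$ \cite{Boj}. This quantifier was designed for finite satisfiability problems, and we use it in the same way.

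\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The 2EXPTIME bound follows from Lemmas~\ref{lem:restricted} and~\ref{lem:pushdown} and \cite{Wal}.

For finite satisfiability, regard stack contents as nodes of a tree of fixed finite degree. A set $Z$ of configurations is then a tuple of sets of nodes, one for each control state. The moves of the game are MSO-definable. Hence so is the statement $\mathit{Win}(Z)$ that Builder can win from the initial configuration while staying in $Z$, by the usual fixed-point formula for B\"uchi games.

Let $\mathit{Seg}(Y,Z)$ say the following: for some configuration in $Z$ at the start of a round, and some register that is large in it, $Y$ is the set of stack cells from the top down to the topmost occurrence of that register. This is also an MSO formula, and the register has value $\beta+|Y|$. By Lemma~\ref{lem:bounded}, $\phi_0$ is finitely satisfiable iff
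\[
\exists Z\,\big(\mathit{Win}(Z)\land\mathsf BY.\,\mathit{Seg}(Y,Z)\big).
\]
After coding stack symbols in binary, this is decidable by \cite{Boj}.
\end{proof}

\section{Comparison with Model Checking}\label{sec:comp}

Model checking is decidable \cite{ALNR,ABDL}, so $\mathrm{FINSAT}(n,r)$ is recursively enumerable. Combining this with Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:dec} gives Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&Model checking \cite{ALNR}&Satisfiability&Finite satisfiability\\\hline\hline
$n=1$, $r=1$&in PSPACE&in 2EXPTIME&decidable\\\hline
$n=1$, $r\ge2$&decidable&$\Sigma^0_1$-hard&$\Sigma^0_1$-complete\\\hline
$n\ge2$, $r=1$&in PSPACE&$\Sigma^1_1$-complete&$\Sigma^0_1$-complete\\\hline
$n\ge2$, $r\ge2$&decidable&$\Sigma^1_1$-complete&$\Sigma^0_1$-complete\\\hline
\end{tabular}
\caption{Decision problems for \atlr with $n$ agents and $r$ resources.}\label{tab}
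\end{table}

\begin{corollary}
For \atlr with $n\ge1$ agents and $r\ge1$ resources, the following are equivalent: (i) validity is decidable; (ii) the valid formulas are recursively enumerable; (iii) $n=r=1$. The same holds for validity over finite models. In particular, unless $n=r=1$, there is no sound and complete recursive axiomatisation for either class of models.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dec} shows that (iii) implies (i), and (i) implies (ii). If (iii) fails, both validity problems are $\Pi^0_1$-hard by Theorem~\ref{thm:lower}, so they are not recursively enumerable.
\end{proof}

The contrast with model checking has a simple source. In a given model each modality can be evaluated separately, so only one budget has to be tracked at a time. When a model is being constructed, budgets opened by different modalities at different times all constrain the same actions. The stock and the meters of a flowchart are budgets of this kind.

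Neither of the two restrictions on single-budget formulas can be dropped. In the formulas obtained from Lemma~\ref{lem:two}, each bound limits at most one resource, but the coalitions $\{1\}$, $\{2\}$ and $\{1,2\}$ all carry finite bounds. In those obtained from Lemma~\ref{lem:one}, only one coalition carries finite bounds, and just one modality, $\co{\{1\}^{\bar0}}\Box\ok$, limits two resources.

\section{Conclusion}

We have shown that \atlr is decidable, and recursively axiomatisable, exactly when it has one agent and one resource, both over all models and over finite models. The completeness theorem for RB-ATL therefore has no counterpart with production in any other case. Reasoning about specifications with many agents remains decidable for single-budget formulas.

Some finer questions are not settled here. Satisfiability of single-budget formulas is EXPTIME-hard, since they include ATL, and we have not closed the gap to 2EXPTIME. For one agent and several resources we have placed satisfiability only between $\Sigma^0_1$-hardness and membership in $\Sigma^1_1$. Finally, for $r\ge2$ our reductions use bounds that mix finite and infinite components, as \cite{ALNR} permits, so they do not cover the variant in which all bounds must be finite. For $r=1$ they do cover it, because there $\infty$ occurs only with the empty coalition.

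\end{document}
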